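# Near-Optimal Bounds for Linear Contextual Semi-Bandits with Adaptively Chosen User Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual combinatorial semi-bandit problem with periodic updates, a learner serves $k$ users in each of $T$ rounds, and mean rewards are linear in $d$-dimensional features. With about $d$ arms per user, the regret scales as $\sqrt d$ when the users are fixed in advance, but as $d^{3/4}$ when they arrive in response to past rewards. We show that the cost of this adaptivity for learning is governed by the number $M$ of distinct user types.

Our algorithm observes one arm per user and predicts all $N$ arms of that user. For $k=1$, its total squared sup-norm error is $\tilde O(d\ln(MN))$, even when the environment knows the parameter and sees every reward. For any $k$, acting on its predictions gives deployment regret $\tilde O(\sqrt{dkT\ln(MN)}+dk\ln(MN))$. We prove that the dependence on $d$, $k$ and $T$ is optimal up to logarithmic factors, as is the factor $\sqrt{\ln M}$. When exploration is charged as well, we obtain regret $\tilde O(d^{1/3}(kT)^{2/3}+dk)$ for polynomial $M$ and $N$.

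## 1 Introduction

| | Best known upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Deployment regret | $d\sqrt{kT}+dk$ (Takemura et al. 2021); $d^{3/4}\sqrt T$ for $k=1$ (Jin 2026) | $\sqrt{dkT\ln M}+dk\ln M$ | $\sqrt{dkT\min(\ln M,\sqrt d)}+dk$ |
| Regret | as above | $(d\ln M)^{1/3}(kT)^{2/3}+dk\ln M$ | as above |

*Table 1: Bounds for $M$ adaptively chosen types with $N=d$ arms each, omitting logarithms other than $\ln M$. See Section 5 for the parameter ranges of the lower bounds.*

We study the contextual combinatorial semi-bandit (CCS) problem with linear payoffs (Qin, Chen, and Zhu 2014) in its periodic-update form. A recommender serves $k$ users, shows each of them one of $N$ arms, and only then updates its model.

Takemura et al. (2021) proved that the optimal regret of the CCS problem is $\tilde\Theta(d\sqrt{kT}+dk)$; see also Chan et al. (2021). Their lower bound needs $2^d$ arms per user, whereas their algorithms enumerate the arms. The case of polynomially many arms is therefore the natural one, and there the answer depends on how the users arrive.

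Consider $k=1$. If the users are fixed in advance, the regret is $\tilde O(\sqrt{dT})$ (Auer 2002; Chu et al. 2011). Real users, however, return or stay away because of earlier recommendations. Foster and Rakhlin (2020) asked what such adaptivity costs, and Jin (2026) showed that the optimal regret becomes $\tilde\Theta(d^{3/4}\sqrt T)$ for $N=d$ and $T\ge d^2$.

Jin's environment manufactures new feature vectors out of the learner's estimation error. A population of users cannot do this: their features are fixed, and only the choice of who arrives is adaptive. We ask what adaptivity costs when every user has one of $M$ fixed types. A union bound does not answer this, because there are $M^{kT}$ sequences of types.

We make three contributions.

1. We give an exploration rule and a predictor that estimate every arm of the current user at the non-adaptive rate, up to a factor $\sqrt{\ln M}$ (Theorems 1 and 2). This bounds the regret of decisions made from the predictions, which we call the *deployment regret*. The criterion corresponds to the deployment bucket of Li et al. (2010) and to the decoupled model of Avner, Mannor, and Shamir (2012).
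2. For the ordinary regret, we obtain a bound that is nontrivial after $\tilde O(d\ln(MN))$ rounds (Theorem 3). For $k=1$ and $N=d$, the best previous bound needs $d^{3/2}$ rounds. At $T=d^2$ and polynomial $M$, our bound is $\tilde O(d^{5/3})$, below Jin's lower bound $\Omega(d^{7/4})$ for unrestricted types.
3. We prove lower bounds that match the deployment regret (Theorems 4 and 5). Its leading term grows as $\sqrt{\ln M}$ until it reaches Jin's rate at $\ln M=\sqrt d$.

The results have two limitations. We do not obtain the rate $\sqrt{dkT}$ for the ordinary regret: for polynomial $M$, Theorem 3 improves on Jin's bound only when $T\ll d^{5/2}$. Also, like Jin's algorithms, ours takes exponential time.

## 2 Problem Setting

A *type* $c$ is a list of $N\ge2$ vectors $x(c,1),\dots,x(c,N)\in\mathbb R^d$. A set $\mathcal C$ of at most $M$ types and a parameter $\theta^*$ are fixed before the first round. The learner knows $M$ but neither $\mathcal C$ nor $\theta^*$. We write $\mu_c(a)={\theta^*}^\top x(c,a)$ and assume
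$$\|\theta^*\|_2\le1,\qquad \|x(c,a)\|_2\le L,\qquad|\mu_c(a)|\le1 .$$

In round $t\in[T]$, the environment chooses types $c_{t,1},\dots,c_{t,k}\in\mathcal C$. It may use $\theta^*$ and all earlier actions, rewards and random choices of the learner. The learner sees the types. For each user $u$ it plays an arm $a_{t,u}$ and announces a prediction $\hat r_{t,u}\in\mathbb R^N$. At the end of the round it observes the rewards $\mu_{c_{t,u}}(a_{t,u})+\eta_{t,u}$.

**Assumption 1.** Each $\eta_{t,u}$ is 1-sub-Gaussian given all choices up to and including round $t$ and all earlier noise, including that of users $u'<u$ in round $t$.

The *regret* $R(T)$ is the sum over all users of $\max_a\mu_{c_{t,u}}(a)-\mu_{c_{t,u}}(a_{t,u})$. The *deployment regret* $R^{\rm dep}(T)$ is the same sum with $a_{t,u}$ replaced by a maximizer of $\hat r_{t,u}$. The *prediction error* is
$$\mathrm{Err}(T)=\sum_{t\in[T]}\sum_{u\in[k]}\|\hat r_{t,u}-\mu_{c_{t,u}}\|_\infty .$$
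Clearly $R^{\rm dep}(T)\le2\,\mathrm{Err}(T)$.

The notation $\tilde O(\cdot)$ hides logarithms of $d,k,T,L$, but not of $M$ or $N$. We write $\|v\|_A^2=v^\top Av$, assume $n:=kT\ge2$, and put
$$\Gamma=\max\{1,\,d\ln(1+nL^2)\},\qquad\lambda=162\ln(dn^3),\qquad\beta^2=\ln(6n^2MN).$$

## 3 Estimation from Adaptively Chosen Types

In this section the users arrive one at a time, in steps $s\in[n]$. Let $\mathcal F_s$ contain everything before step $s$ together with the type $c_s$, and let $\mathbb E_s$ be the expectation given $\mathcal F_s$. Let $f_s(a)=\theta^\top x(c_s,a)$, where $\theta$ is fixed, $\|\theta\|_2\le1$ and $|f_s(a)|\le1$. An estimator draws an arm $i_s$ and receives $y_s\in[-1,1]$ with $\mathbb E_s[y_s\mid i_s]=f_s(i_s)$.

### 3.1 Existing Analyses

The noise in a least-squares estimate has the form $x^\top V^{-1}\sum_s\xi_s$, where $V$ is the Gram matrix. Under adaptivity, $V$ depends on the $\xi_s$. The standard remedy is a bound that is uniform over $\mathbb R^d$, which costs a factor $\sqrt d$ (Abbasi-Yadkori, Pál, and Szepesvári 2011). For least-squares confidence intervals, such a factor is needed even in one prescribed direction (Lattimore 2023; Hu and Simchi-Levi 2026).

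Jin (2026) instead corrects the estimate by short sequences of *repairs* and runs exponential weights over these sequences. The cost is the number of repairs times the variance of the loss estimates. At the non-adaptive accuracy, both can be of order $d$.

We show that these two quantities can be traded against each other. For every $K$, we split the reward vector into two parts. One has an unbiased estimate of variance $K$, and the other can be predicted with $\tilde O(d/K)$ repairs.

### 3.2 Splitting a Type

Fix $W\succ0$, $\tau>0$ and a type with vectors $x_a$, and let $f(a)=\theta^\top x_a$. Let $p$ be a distribution on $[N]$ that maximizes $\det H$, where
$$\Sigma=\sum_ap(a)x_ax_a^\top,\qquad H=W+\tau\Sigma .$$
This is a regularized optimal design in the sense of Kiefer and Wolfowitz (1960). Define
$$\ell=\max_a\|x_a\|^2_{H^{-1}},\quad\psi_a=WH^{-1}x_a,\quad A=WH^{-1}\Sigma,\quad P(a,i)=\tau\,p(i)\,x_a^\top H^{-1}x_i .$$
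For $i\sim p$ with feedback $y$, put
$$\bar f(a)=\theta^\top\psi_a,\qquad\tilde f(a)=\tau\,x_a^\top H^{-1}x_i\,y .$$

**Lemma 1.**

(a) We have $\ell=\mathrm{tr}(H^{-1}\Sigma)=\mathrm{tr}(W^{-1}A)\le d/\tau$ and $\|\psi_a\|_{W^{-1}}^2\le\ell$. The value $\ell=\ell(\tau)$ is continuous in $\tau$.

(b) The matrix $A$ is symmetric, $\sum_ap(a)\psi_a\psi_a^\top\preceq A\preceq\Sigma$, and $A\preceq W/\tau$.

(c) We have $f=\bar f+Pf$ and $\mathbb E\tilde f=Pf$. Both $|\tilde f(a)|$ and $\mathbb E\tilde f(a)^2$ are at most $\tau\ell$. Each row of $P$ has $\ell_1$-norm at most $\sqrt{\tau\ell}$.

### 3.3 Short Repair Sequences

**Algorithm 1: Estimator with variance budget $K\in[1/2,\Gamma]$**

Set $V_1=W_1=I$. In step $s$, apply Section 3.2 to $W_s$ and $c_s$ as follows.

1. If $\ell(\lambda K)>1/\lambda$, call the step a *warm-up step* and let $\tau_s$ be the smallest $\tau>\lambda K$ with $\ell(\tau)=1/\lambda$. Otherwise let $\tau_s$ be the largest $\tau\in[\lambda K,\lambda Kn]$ with $\tau\ell(\tau)\le K$.
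2. Draw $i_s\sim p_s$, receive $y_s$, and put $\phi_s=\psi_{s,i_s}$.
3. Toss an independent coin $\chi_s\in\{0,1\}$ with mean $\pi_s=\lambda/(2\tau_s)$.
4. Set $V_{s+1}=V_s+A_s$ and $W_{s+1}=W_s+\chi_sA_s/\pi_s$.

In both cases of line 1,
$$\pi_s\le1,\qquad\ell_s\le\frac1\lambda,\qquad\frac1{\tau_s}\le\frac{\ell_s}K+\frac1{\lambda Kn}.\tag{1}$$
Define
$$\hat\theta_s=V_s^{-1}\sum_{t<s}\phi_ty_t,\qquad U_s=\sum_{t<s}(A_t+\phi_t\phi_t^\top),\qquad b=\frac{5\lambda\Gamma}K .$$
The matrix $W_s$ is an online sparsifier of $V_s$ in the spirit of Cohen, Musco, and Pachocki (2016). Because $A_s$ is capped at $W_s/\tau_s$, it needs only $\tilde O(d/K)$ types.

**Lemma 2.** With probability at least $1-5/n$, we have $\sum_s\ell_s\le3\Gamma$, $\;2+\sum_s(\chi_s+\pi_s)\le b$, and, for all $s\le n+1$,
$$\tfrac45W_s\preceq V_s\preceq\tfrac54W_s,\qquad U_s\preceq\tfrac{11}4W_s.\tag{2}$$

A constant-factor approximation of $V_s$ is not enough for a union bound. We therefore write $V_s^{-1}$ exactly as an average of matrices with short descriptions. The tool is a randomized Neumann series, as used for optimization by Agarwal, Bullins, and Hazan (2017).

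Hold the history fixed. Draw an integer $\nu\ge0$ with probability $2^{-\nu-1}$. Draw independent coins $\chi_{i,t}$ with means $\pi_t$, for $i\in[\nu]$ and $t\in[n]$. Put
$$\hat V_{i,s}=I+\sum_{t<s}\frac{\chi_{i,t}}{\pi_t}A_t,\qquad Q_s=2^{\nu+1}(I-W_s^{-1}\hat V_{\nu,s})\cdots(I-W_s^{-1}\hat V_{1,s})W_s^{-1}.$$
Let $\mathbb E_Q$ denote the expectation over these draws.

A *repair* is a triple $z=(s,a,\pm)$. Its vector is $v_z=\pm\psi_{s,a}/\sqrt{\ell_s}$, or $0$ if $\ell_s=0$. For repairs $z,z'$ at steps $s,s'$, define
$$\kappa(z,z')=\mathbb E_Q\big[(Q_sv_z)^\top U_{\min(s,s')}Q_{s'}v_{z'}\big].$$
The learner can compute this at step $\max(s,s')$. If (2) has failed by then, we set it to zero.

Let $\mathcal E$ be the set of all sequences of at most $b$ repairs, so that $\ln|\mathcal E|\le b\ln(3nN)$. Each $e\in\mathcal E$ is an *expert*, whose prediction of $\bar f_s$ is
$$g_{e,s}(a)=\hat\theta_s^\top\psi_{s,a}-\beta\sqrt{\ell_s}\sum_{z\in e\text{ at steps}\le s}\kappa\big(z,(s,a,+)\big).$$

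**Lemma 3.** With probability at least $1-6/n$, the conclusions of Lemma 2 hold, and some $e\in\mathcal E$ satisfies $\|g_{e,s}-\bar f_s\|_\infty\le9\beta\sqrt{\ell_s}$ for all $s$.

*Proof sketch.* A realization of all the $Q_s$ is determined by about $b$ pairs (step, type). A union bound by description length, as in Dwork et al. (2015), controls the noise for each realization. Averaging transfers this control to $\mathbb E_QQ_s=V_s^{-1}$. If more than $b$ repairs were needed, their sum would violate the averaged bound. ∎

## 4 Proposed Algorithm

### 4.1 One User at a Time

Suppose first that playing arm $a$ returns a bit in $\{-1,1\}$ with conditional mean $\vartheta^\top x(c_s,a)$, where $\|\vartheta\|_2\le1$. Choose $J\ge1$ with $\Gamma\le2^{J-1}<2\Gamma$. Put $K_j=2^{J-1-j}$ for $j=0,\dots,J$, so that $K_J=1/2$.

*Level* $j\ge1$ is a copy of Algorithm 1 with budget $K_j$ and expert set $\mathcal E_j$. Level $0$ always uses $W=I$ and $\tau=n$, and has a single expert, which predicts zero.

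In each step, every level draws an arm, and the learner plays the arm of a uniformly random level. That level receives the bit and the others receive $0$. Each level is then in the setting of Section 3 with $\theta=\vartheta/(J+1)$.

Each expert of level $j$ runs exponential weights over the experts of level $j+1$. Its own prediction serves as a control variate, so only variance $K_j$ remains. The nesting follows the algorithmic chaining of Cesa-Bianchi et al. (2017), and line 3 below is a form of defensive forecasting (Vovk, Takemura, and Shafer 2005).

**Algorithm 2: Proposed predictor**

For each $j<J$ and $e\in\mathcal E_j$, initialize $w(\cdot\mid e)$ to the uniform distribution on $\mathcal E_{j+1}$. If some level has a warm-up step, predict $\hat f_s=0$ and leave the weights unchanged. Otherwise do the following, where the index $s$ is omitted.

1. Clip each $g_e$, $e\in\mathcal E_j$, to $[-1-\sqrt{K_j},\,1+\sqrt{K_j}]^N$. For $e\in\mathcal E_J$, let $F_e$ be $(I-P_J)^{-1}g_e$ clipped to $[-1,1]^N$.
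2. Let $\bar w$ be the distribution on $\mathcal E_J$ obtained by following $w$ from level $0$. Predict a minimizer $\hat f\in[-1,1]^N$ of $v\mapsto\sum_e\bar w(e)\|F_e-v\|_\infty^2$.
3. Choose subgradients $q_e$ of $\frac12\|\cdot\|_\infty^2$ at $F_e-\hat f$ with $\sum_e\bar w(e)q_e=0$. Put $m_e=\|q_e\|_1^2$.
4. For $j=J-1,\dots,0$ and $e\in\mathcal E_j$, put $(q_e,m_e)=\sum_{e'}w(e'\mid e)(q_{e'},m_{e'})$.
5. After the feedback, multiply $w(e'\mid e)$ by $\exp(\eta_jG(e'\mid e))$ and normalize, where
$$G(e'\mid e)=\langle q_{e'},\,g_e+\tilde f_j-\hat f\rangle-(2j+1)\gamma\,m_{e'},\qquad\gamma=\frac1{8J},\quad\eta_j=\frac\gamma{100K_j}.$$

The inverse in line 1 exists by Lemma 1(c). Clipping $v$ cannot increase the objective in line 2. Hence $\hat f$ is an unconstrained minimizer, and the subgradients in line 3 exist.

**Theorem 1.** For any adaptive choice of types, Algorithm 2 satisfies
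$$\mathbb E\sum_{s\in[n]}\max_a\big|(J+1)\hat f_s(a)-\vartheta^\top x(c_s,a)\big|^2\le D,$$
where $D=O\big(J^4\,\Gamma\,(\ln M+\ln(dn)\ln(nN))\big)=\tilde O(d\ln(MN))$.

*Proof sketch.* Lemma 3 gives one accurate expert per level. Passing from level $j$ to level $j+1$ costs about $K_j\ln|\mathcal E_{j+1}|$, which is $\tilde O(d\ln N)$ for every $j$. Level $0$ gains nothing, by line 3. The gain of the accurate expert of level $J$ dominates the squared error of $\hat f$. ∎

The proof uses the dimension only through $\ln d$ and through $\Gamma$ as a bound on log-determinants. Hence $\Gamma$ may be replaced by any known bound, at least $1$, on $\ln\det(I+n\Sigma)$ over mixtures $\Sigma$ of the matrices $x(c,a)x(c,a)^\top$.

### 4.2 Periodic Updates

The arms drawn by Algorithm 1 do not depend on the feedback, so all $k$ arms of a round can be drawn at once. The predictions do depend on feedback from the same round. The learner replaces that feedback by a simulation driven by its own predictions.

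**Theorem 2.** Under Assumption 1, there is an algorithm with
$$\mathbb E\,R^{\rm dep}(T)\le2\,\mathbb E\,\mathrm{Err}(T)=\tilde O\Big(\sqrt{dkT\ln(MN)}+dk\ln(MN)\Big).$$

*Proof sketch.* In all but $O(D)$ rounds on average, the simulated feedback is close to the real feedback in total variation. In those rounds, a median of the simulated predictions is as accurate as the sequential predictions, up to a constant. ∎

Since the bound is in the sup norm, it covers the general objectives of Qin, Chen, and Zhu (2014). Suppose that the deployed set has at most one arm per user and must satisfy arbitrary, adaptively chosen constraints. Suppose also that its value is $C$-Lipschitz in the $\ell_1$-norm of its mean rewards. One call to an $\alpha$-approximation oracle on $\hat r_t$ then gives $\alpha$-regret at most $2C\,\mathrm{Err}(T)$ for the deployed sets. Monotonicity is not needed.

Theorem 2 also bounds the ordinary regret in some problems. For example, if each user is shown two arms and the objective is the larger of their means, the learner can show the explored arm next to the deployed one. In general, exploring on a fraction of the users gives the following.

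**Theorem 3.** Under Assumption 1, there is an algorithm with
$$\mathbb E\,R(T)=\tilde O\Big((d\ln(MN))^{1/3}(kT)^{2/3}+dk\ln(MN)\Big).$$

## 5 Lower Bounds

Both bounds use independent $\mathcal N(0,1)$ noise. They also hold for $R(T)$, because a learner may deploy the arms it plays. The first bound is standard; its term $dk$ is the delayed-feedback argument of Takemura et al. (2021).

**Theorem 4.** Let $M=d$, $N=2$ and $L=\sqrt d$. Every learner has an instance with $\mathbb E\,R^{\rm dep}(T)=\Omega(\min(\sqrt{dkT}+dk,\,kT))$.

*Proof.* The arms of type $c\in[d]$ are $\pm\sqrt d$ times the $c$-th standard basis vector. All users of a round share a type, and the types are presented cyclically. Draw $\theta^*$ uniformly from $\{\pm\Delta/\sqrt d\}^d$.

For $\Delta=1$, each of the first $\min(d,T)$ rounds costs $k$ in expectation. If $T\ge d$, consider also $\Delta^2=d/(8kT)$. Each type is observed at most $2kT/d$ times, so flipping one sign of $\theta^*$ changes the law of the interaction by KL divergence at most $1/2$. By Pinsker's inequality, each deployed arm is wrong with probability at least $1/4$. This costs $\Delta kT/2$ in total. ∎

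The second bound uses Jin's (2026) planted instance. We weaken its correlation, and then realize it with few types by importance sampling.

**Theorem 5.** There are constants $C_0,d_0$ with the following property. Let $N=d\ge d_0$, $M\ge d^{C_0}$, $L=3$, $kT\ge d^2$ and $T\ge\sqrt d$. Every learner has an instance with
$$\mathbb E\,R^{\rm dep}(T)=\Omega\Big(\sqrt{dkT\min(\ln M,\sqrt d)}\Big).$$

*Proof.* Put
$$m=\big\lfloor\min(\tfrac13\ln M,\sqrt d)\big\rfloor,\quad q=k\lfloor T/m\rfloor,\quad\rho^2=\frac md,\quad\sigma^2=\frac d{400mq},\quad\Delta=\sigma\sqrt m .$$
Choose the constants so that $m\ge512\ln d$. Below, $o(1)$ refers to $d\to\infty$. Draw $\theta^*\sim\mathcal N(0,\sigma^2I)$. There are $m$ stages, each with $q$ users of a single type. Any remaining rounds repeat the last type.

**An experiment with unrestricted types.** Condition on the past, including the earlier planted arms. By induction, $\theta^*\sim\mathcal N(\bar\theta,C)$ for some $\bar\theta$ and $C\preceq\sigma^2I$. Put $z=C^{-1/2}(\theta^*-\bar\theta)$. Draw a uniform planted arm $a^*$ and independent standard Gaussian vectors $g_1,\dots,g_d$. Replace $g_{a^*}$ by $\rho z+\sqrt{1-\rho^2}\,g_{a^*}$, and present the arms $x_a=g_a/\sqrt d$.

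The matrix $X=(g_1,\dots,g_d)$ is standard Gaussian and independent of $a^*$. Given $X$ and $a^*$,
$$\theta^*=\theta_0+\rho\,C^{1/2}g_{a^*},\qquad\theta_0\sim\mathcal N(\bar\theta,(1-\rho^2)C).$$
The next posterior is therefore Gaussian with precision $C^{-1}/(1-\rho^2)+\sum xx^\top$, summed over the played arms. This completes the induction.

By Lemma 5, with probability $1-o(1)$ every stage has $\|X\|\le3\sqrt d$. Then all arms have norm at most $3$. Since $(1-\rho^2)^{-m}\le4$, we get $\mathrm{tr}\,C^{-1}\le4(d/\sigma^2+9mq)\le9d/\sigma^2$. Jensen's inequality gives $\mathrm{tr}\,C^{1/2}\ge d\sigma/3$.

**The planted arm is best.** Its mean equals $\rho\,\mathrm{tr}\,C^{1/2}/\sqrt d\ge\Delta/3$ plus the three terms
$$\frac\rho{\sqrt d}\big(z^\top C^{1/2}z-\mathrm{tr}\,C^{1/2}\big),\qquad\frac\rho{\sqrt d}z^\top\bar\theta,\qquad\frac{\sqrt{1-\rho^2}}{\sqrt d}g^\top\theta^*,$$
where $g$ is the original $g_{a^*}$. Each term has second moment at most $2\sigma^2=2\Delta^2/m$. So the mean is at least $\Delta/4$ with probability $1-o(1)$.

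Also $\|\theta^*\|_2^2\le2d\sigma^2$ with probability $1-o(1)$. Given such a $\theta^*$, each other arm has mean above $\Delta/8$ with probability at most $e^{-m/256}\le d^{-2}$. Thus, in any given stage, all other arms have gap at least $\Delta/8$ with probability $1-o(1)$.

**The planted arm is not found.** Condition on the past, on $\theta_0$, and on $X$ with $\|X\|\le3\sqrt d$. Let $\mathbb P_a$ be the law of the stage when $a^*=a$, and let $\mathbb P_0$ be its law under the parameter $\theta_0$. Then
$$\frac1d\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\frac{\rho^2}{2d}\,\mathbb E_0\sum_{\text{played }x}\|X^\top C^{1/2}x\|_2^2\le\frac{81}2\rho^2\sigma^2q=\frac{81}{800}.$$
By Pinsker's inequality, $a^*$ is deployed for an expected fraction at most $1/d+1/4$ of the stage. Hence an expected fraction at least $3/4-o(1)$ of the $mq$ deployed arms has gap at least $\Delta/8$.

**Finitely many types.** For each stage, draw in advance a list of $16^m$ independent standard Gaussian matrices. This makes $m16^m\le M$ types. Let $\varphi$ be the density of $X$ given $(z,a^*)$, relative to the standard Gaussian law. The environment picks an element of the list with probability proportional to $\varphi$.

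Compare this with inserting a draw from $\varphi$ at a uniform position of the list and picking that position. The two laws of (list, position) have total variation distance $\frac12\mathbb E|\bar\varphi-1|$, where $\bar\varphi$ is the average of $\varphi$ over the list. For standard Gaussian $z$, we have $\mathbb E\varphi^2=(1-\rho^2)^{-d}\le4^m$, so this distance averages at most $2^{-m}$. Coupling stage by stage, the interaction is within distance $m2^{-m}$ of the unrestricted experiment.

With probability $1-o(1)$, all listed matrices have norm at most $3\sqrt d$ and $\|\theta^*\|_2\le1/10$. The instance is then admissible. So some admissible choice of $\theta^*$ and the lists gives $\mathbb E\,R^{\rm dep}(T)\ge\Delta mq/16=\Omega(\sqrt{dkTm})$. ∎

## 6 Conclusion

When users are chosen adaptively from $M$ fixed types, learning their reward vectors costs only a factor $\sqrt{\ln M}$ more than in the non-adaptive case, up to other logarithms. This factor is necessary until it reaches the price of unrestricted adaptivity.

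It remains open whether the ordinary regret is also $\tilde O(\sqrt{dkT}+dk)$ for polynomial $M$ and $N$. The usual route is to eliminate bad arms. However, the surviving arms depend on the rewards, so they no longer form a small fixed family of types. Finding a polynomial-time algorithm is also open.

## Appendix A: Proofs

### A.1 Known Results

**Lemma 4** (Corollary 3.3 of Tropp 2012). For a fixed symmetric matrix $B$ and a bounded random symmetric matrix $Z$, we have $\mathbb E\,\mathrm{tr}\exp(B+Z)\le\mathrm{tr}\exp(B+\log\mathbb Ee^Z)$.

**Lemma 5** (Theorem II.13 of Davidson and Szarek 2001). A $d\times d$ matrix with independent $\mathcal N(0,1)$ entries has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$.

### A.2 Proof of Lemma 1

(a) Since $\ln\det$ is strictly concave, the optimal $\Sigma$ is unique. By compactness it is then continuous in $\tau$. First-order optimality gives
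$$\|x_a\|^2_{H^{-1}}\le\sum_ip(i)\|x_i\|^2_{H^{-1}}=\mathrm{tr}(H^{-1}\Sigma)$$
for every $a$. So this trace equals $\ell$. It is at most $d/\tau$ because $\tau\Sigma\preceq H$. The bound on $\psi_a$ follows from $H^{-1}WH^{-1}\preceq H^{-1}$.

(b) Let $B=W^{-1/2}\Sigma W^{-1/2}$. Multiplying on both sides by $W^{-1/2}$ turns $A$ into $B(I+\tau B)^{-1}$. It turns $\sum_ap(a)\psi_a\psi_a^\top$ into $B(I+\tau B)^{-2}$. All the claims follow by comparing eigenvalues.

(c) The identity $x_a=\psi_a+\tau\Sigma H^{-1}x_a$ gives $f=\bar f+Pf$, and $\mathbb E\tilde f=Pf$ holds by definition. We have $|x_a^\top H^{-1}x_i|\le\ell$ and
$$\sum_ip(i)(\tau x_a^\top H^{-1}x_i)^2=\tau^2x_a^\top H^{-1}\Sigma H^{-1}x_a\le\tau\ell .$$
These give the bounds on $\tilde f$. The bound on the rows of $P$ follows by the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Lemma 2

We need a matrix Chernoff bound whose normalization is adaptive.

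**Lemma 6.** Let $0\prec W_1\preceq W_2\preceq\cdots$, where $W_s$ is $\mathcal F_s$-measurable. Let $Y_s$ be $\mathcal F_{s+1}$-measurable with $0\preceq Y_s\preceq2W_s/\lambda$, and let $\bar Y_s=\mathbb E_sY_s$. With probability at least $1-2/n$, for both signs and all $s\le n$,
$$\pm\sum_{t\le s}(Y_t-\bar Y_t)\preceq\frac19\Big(W_s+\sum_{t\le s}\bar Y_t\Big).$$

*Proof.* Fix the sign, and put
$$S_s=\frac\lambda{18}\sum_{t\le s}\Big(\pm(Y_t-\bar Y_t)-\tfrac19\bar Y_t\Big),\qquad\Phi_s=\mathrm{tr}\exp\big(W_s^{-1/2}S_sW_s^{-1/2}\big).$$
The matrix $Z=\frac\lambda{18}W_s^{-1/2}Y_sW_s^{-1/2}$ satisfies $0\preceq Z\preceq I/9$. Hence $e^{\pm Z}\preceq I\pm Z+Z/9$, and so $\log\mathbb E_se^{\pm Z}\preceq(\pm1+\frac19)\mathbb E_sZ$. Lemma 4 gives
$$\mathbb E_s\Phi_s\le\mathrm{tr}\exp\big(W_s^{-1/2}S_{s-1}W_s^{-1/2}\big).$$

The eigenvalues of $W^{-1/2}SW^{-1/2}$ are the min–max values of $v^\top Sv/v^\top Wv$. Their positive parts cannot increase when $W$ increases. The nonpositive eigenvalues contribute at most $d$ to the trace exponential. So the right-hand side is at most $\Phi_{s-1}+d$, and it equals $d$ for $s=1$.

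Thus $\mathbb E\Phi_s\le dn$. By Markov's inequality, with probability at least $1-1/n$ we have $\Phi_s\le dn^3$ for all $s$. This implies $S_s\preceq\ln(dn^3)W_s=\lambda W_s/162$, which is the claim. ∎

Apply Lemma 6 to $Y_s=\chi_sA_s/\pi_s$, which is allowed by Lemma 1(b). We get $\pm(W_s-V_s)\preceq(W_s+V_s)/9$, which is the first part of (2).

Next apply it to $Y_s=\phi_s\phi_s^\top$. By Lemma 1 and (1), $Y_s\preceq W_s/\lambda$ and $\bar Y_s\preceq A_s$. We get
$$\sum_{t<s}\phi_t\phi_t^\top\preceq\tfrac{10}9V_s+\tfrac19W_s\preceq\tfrac32W_s,$$
which gives the second part of (2).

By (1) and (2), $\mathrm{tr}(V_s^{-1}A_s)\le\frac54\ell_s\le1$. Therefore
$$\ell_s\le\tfrac54\,\mathrm{tr}(V_s^{-1}A_s)\le\tfrac52\ln\frac{\det V_{s+1}}{\det V_s}.$$
Since $A_s\preceq\Sigma_s$, we have $\ln\det V_{n+1}\le\Gamma$. Hence $\sum_s\ell_s\le3\Gamma$, and (1) gives $\sum_s\pi_s\le(3\lambda\Gamma+1)/(2K)$.

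Finally, $\exp\sum_s(\chi_s-2\pi_s)$ has mean at most $1$. So $\sum_s\chi_s\le2\sum_s\pi_s+\ln n$ with probability at least $1-1/n$. Using $K\le\Gamma$,
$$2+\sum_s(\chi_s+\pi_s)\le\frac{9\lambda\Gamma+3}{2K}+\ln n+2\le b.\qquad∎$$

### A.4 Proof of Lemma 3

**Claim 1.** If (2) holds, then $\mathbb E_QQ_s=V_s^{-1}$ and $\kappa(z,z)\le11$ for every repair $z$.

*Proof.* Fix $s$ and a vector $v$, and write $W=W_s$. By (2), $I-W^{-1}V_s$ has operator norm at most $1/4$ with respect to $\|\cdot\|_W$. For $t<s$ we have $A_t\preceq W/\tau_t$, so $A_tW^{-1}A_t\preceq A_t/\tau_t$. Since the coins are independent,
$$\begin{aligned}\mathbb E_Q\|(I-W^{-1}\hat V_{i,s})v\|_W^2&\le\frac{\|v\|_W^2}{16}+\sum_{t<s}\frac{v^\top A_tv}{\pi_t\tau_t}\\&\le\Big(\frac1{16}+\frac5{2\lambda}\Big)\|v\|_W^2\le\frac{\|v\|_W^2}4 .\end{aligned}$$
Given $\nu$, the factors of $Q_s$ are independent. Hence
$$\mathbb E_Q\|Q_sv\|_W^2\le\sum_{\nu\ge0}2^{\nu+1}4^{-\nu}\|v\|^2_{W^{-1}}=4\|v\|^2_{W^{-1}},$$
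$$\mathbb E_QQ_s=\sum_{\nu\ge0}(I-W^{-1}V_s)^\nu W^{-1}=V_s^{-1}.$$
The bound on $\kappa$ follows from $\|v_z\|_{W^{-1}}\le1$ and $U_s\preceq\frac{11}4W$. ∎

Let $\xi_t=\phi_ty_t-A_t\theta$, so that $\mathbb E_t\xi_t=0$. For a repair $z$ at step $s$, let $Z(z)=v_z^\top V_s^{-1}\sum_{t<s}\xi_t$.

**Claim 2.** With probability at least $1-6/n$, the conclusions of Lemma 2 hold, and every finite sequence of repairs $z_1,\dots,z_r$ satisfies
$$\beta\sum_iZ(z_i)\le\frac{\beta^2}2\sum_{i,i'}\kappa(z_i,z_{i'})+\beta^2(r+b).\tag{3}$$

*Proof.* For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Apply this to $x=u^\top\phi_ty_t$ for a fixed vector $u$. Using $|y_t|\le1$ and $\mathbb E_t\phi_t\phi_t^\top\preceq A_t$, we obtain
$$\mathbb E_t\exp\Big(u^\top\xi_t-\tfrac12\|u\|^2_{A_t+\phi_t\phi_t^\top}\Big)\le1 .$$
So for a deterministic sequence $(u_t)$ and $l\ge1$, the inequality
$$\sum_tu_t^\top\xi_t\le\frac12\sum_t\|u_t\|^2_{A_t+\phi_t\phi_t^\top}+\beta^2l\tag{4}$$
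fails with probability at most $e^{-\beta^2l}$.

We now encode the sequences that we need. Consider words whose letters are the elements of $[n]\times\mathcal C\times[N]\times\{\pm\}$ and one separator. A word with $\nu+1$ separators consists of $\nu+2$ possibly empty lists, which we read as follows.

- The first list gives the steps and types at which $\chi_t=1$. It determines $W_1,\dots,W_n$ recursively, because $\tau_t,\ell_t,A_t,\pi_t$ and $\psi_{t,a}$ are functions of $(W_t,c_t)$.
- The next $\nu$ lists give the steps and types at which $\chi_{i,t}=1$. They determine $Q_1,\dots,Q_n$.
- The last list gives repairs $z_i$, at steps $s_i$, together with their types.

A word of this form thus determines the deterministic sequence
$$u_t=\beta\sum_{i:\,s_i>t}Q_{s_i}v_{z_i}.$$
Assign $u=0$ to all other words. There are at most $(3nMN)^l$ words of length $l$. So (4) holds for every word, with $l$ equal to its length, except with probability at most $\sum_{l\ge1}(2n)^{-l}\le1/n$.

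Fix a history in this event and in the event of Lemma 2, and fix $z_1,\dots,z_r$. Every realization of $\nu$ and the coins $\chi_{i,t}$ yields a word. Since $\mathbb E_Q\nu=1$, its expected length is
$$\sum_t\chi_t+\sum_t\pi_t+2+r\le b+r .$$
Apply $\mathbb E_Q$ to (4). By Claim 1, the left-hand side becomes $\beta\sum_iZ(z_i)$. The quadratic term becomes $\frac{\beta^2}2\sum_{i,i'}\kappa(z_i,z_{i'})$. ∎

On the event of Claim 2, we build $e$ step by step. At step $s$, as long as some repair $z=(s,a,\pm)$ satisfies
$$Z(z)-\beta\sum_{z'\in e}\kappa(z',z)>8\beta,$$
we append it to $e$. Summing this inequality over the first $r\ge1$ repairs and using Claim 1 gives
$$\beta\sum_iZ(z_i)>8\beta^2r+\frac{\beta^2}2\Big(\sum_{i,i'}\kappa(z_i,z_{i'})-11r\Big).$$
Comparing with (3) yields $r<b$. So the construction terminates, and $e\in\mathcal E$.

When step $s$ is finished, neither sign is violated for any arm. Moreover,
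$$\hat\theta_s-\theta=V_s^{-1}\Big(\sum_{t<s}\xi_t-\theta\Big),\qquad|v_z^\top V_s^{-1}\theta|\le\sqrt{5/4}\le\beta .$$
Hence $|g_{e,s}(a)-\bar f_s(a)|\le9\beta\sqrt{\ell_s}$ for every $a$. ∎

### A.5 Proof of Theorem 1

We work on the events of Lemma 3 for all levels $j\ge1$. Let $e_j$ be the resulting experts, and let $e_0$ be the expert of level $0$.

Each warm-up step has $\ell_s=1/\lambda$. So there are at most $3J\lambda\Gamma$ such steps, and in each of them $\|\hat f_s-f_s\|_\infty\le1$. All sums below are over the other steps.

In those steps, $\tau\ell\le K_j$ at every level $j$. For level $0$, this holds because $n\ell\le\ln\det(I+n\Sigma)\le\Gamma$. By Lemma 1(c), $\|\bar f_j\|_\infty\le1+\sqrt{K_j}$, so the clipping in line 1 does not increase any error. Put $\varepsilon_{j}=\|g_{e_j}-\bar f_j\|_\infty$. At level $0$ we have $\varepsilon_0^2\le\ell\le\Gamma/n$. Together with Lemma 3, this gives
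$$\sum_s\varepsilon_j^2\le243\beta^2\Gamma\qquad\text{for all }j.\tag{5}$$

**Exponential weights.** For $e\in\mathcal E_J$, the subgradient satisfies
$$\|q_e\|_1=\|F_e-\hat f\|_\infty,\qquad\langle q_e,F_e-\hat f\rangle=m_e .$$
By convexity, $\|q_e\|_1^2\le m_e\le4$ at every level.

Fix $j<J$ and any pair $e\in\mathcal E_j$, $e'\in\mathcal E_{j+1}$. Write $K=K_j\ge1$ and $G(\cdot)=G(\cdot\mid e)$. By Lemma 1(c), each coordinate of $g_e+\tilde f_j-\hat f$ is at most $4K$ in absolute value and has conditional second moment at most $16K$. Since $(2j+1)\gamma\le1/4$,
$$|G(e')|\le9K,\qquad\mathbb E_sG(e')^2\le25K\,m_{e'} .$$
Let
$$\Xi_s=\frac{w_s(e'\mid e)}{w_{s+1}(e'\mid e)}=\sum_{e''}w_s(e''\mid e)\,e^{\eta_j(G(e'')-G(e'))},$$
$$\Delta_s=\mathbb E_s\Big[G(e')-\sum_{e''}w_s(e''\mid e)G(e'')\Big].$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\ln\mathbb E_s\Xi_s\le-\eta_j\Delta_s+50\eta_j^2K(m_e+m_{e'}).$$

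The product $\prod_s\Xi_s$ telescopes and is at least $1/|\mathcal E_{j+1}|$. The product $\prod_s(\Xi_s/\mathbb E_s\Xi_s)$ has mean $1$. So with probability at least $1-1/n$, it is at most $n|\mathcal E_j||\mathcal E_{j+1}|$ for all pairs at once. On this event, every pair satisfies
$$\sum_s\Delta_s\le\frac\gamma2\sum_s(m_e+m_{e'})+\frac{100K_j}\gamma\ln\big(n|\mathcal E_j||\mathcal E_{j+1}|^2\big).\tag{6}$$
By the definition of $b$, the last term is $O(J\lambda\Gamma\ln(nN))$.

**Chaining.** Define
$$\Psi_j=\sum_s\big(\langle q_{e_j},f-\hat f\rangle-2j\gamma\,m_{e_j}\big).$$
Apply (6) to the pair $(e_j,e_{j+1})$. By Lemma 1(c), $\mathbb E_s[g_e+\tilde f_j]=f+(g_e-\bar f_j)$ for every fixed $e$. For this pair, therefore,
$$\Delta_s=\big\langle q_{e_{j+1}}-q_{e_j},\,f-\hat f+g_{e_j}-\bar f_j\big\rangle-(2j+1)\gamma\,(m_{e_{j+1}}-m_{e_j}).$$
For both experts, $|\langle q,g_{e_j}-\bar f_j\rangle|\le\gamma m/2+\varepsilon_j^2/(2\gamma)$. Hence
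$$\Psi_{j+1}\le\Psi_j+\frac1\gamma\sum_s\varepsilon_j^2+O(J\lambda\Gamma\ln(nN)).$$
Lines 3 and 4 give $q_{e_0}=0$, so $\Psi_0=0$. With (5), we conclude that
$$\Psi_J=O\big(J^2\Gamma(\beta^2+\lambda\ln(nN))\big).$$

**The last level.** The rows of $P_J$ have $\ell_1$-norm at most $1/\sqrt2$, and $f=(I-P_J)^{-1}\bar f_J$. Hence $\|F_{e_J}-f\|_\infty\le4\varepsilon_J$. Writing $m=m_{e_J}$, we get
$$\langle q_{e_J},f-\hat f\rangle-\frac m4\ge\frac{3m}4-4\varepsilon_J\sqrt m\ge\frac m2-16\varepsilon_J^2,\qquad\|f-\hat f\|_\infty^2\le2m+32\varepsilon_J^2 .$$
Thus
$$\sum_s\|f-\hat f\|_\infty^2\le4\Psi_J+96\sum_s\varepsilon_J^2 .$$

The events we used fail with probability at most $7J/n$, and the total squared error never exceeds $4n$. Taking expectations and multiplying by $(J+1)^2$ proves the theorem. ∎

### A.6 Proof of Theorem 2

**From rewards to bits.** Let $h=1+\sqrt{8\ln n}$. The learner clips each reward to $[-h,h]$, divides it by $2h$, and draws a bit in $\{-1,1\}$ with that mean. By Assumption 1, clipping changes the conditional mean by at most $2\int_{h-1}^\infty e^{-x^2/2}dx\le n^{-4}$.

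We can therefore couple the bits with ideal bits whose conditional means are exactly $\mu_c(a)/(2h)\in[-1/2,1/2]$. The two runs differ with probability at most $n^{-3}$, which changes the expected error by $O(1)$. From now on we use the ideal bits. Theorem 1 applies to them with $\vartheta=\theta^*/(2h)$.

**From steps to rounds.** For later use, we allow round $t$ to have any number $k_t\le\bar k$ of users, with $\sum_tk_t\le n$. The learner passes the users to Algorithm 2 in order. It makes all of that algorithm's random draws at the start of the round and plays the resulting arms. It supplies the real bits at the end of the round.

Condition on the past, on the types of the round, and on these draws. For an array $v=(v_u)_{u\le k_t}$, put $\|v\|^2=\sum_u\|v_u\|^2_\infty$. Let $F$ be the array of true bit means. For a bit vector $y$, let $\hat F(y)$ be the array of predictions $(J+1)\hat f$ that Algorithm 2 makes when fed $y$, clipped to $[-1/2,1/2]$. Let $\mathbb P$ be the true law of $y$, and put
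$$\epsilon_t^2=\mathbb E_{\mathbb P}\|\hat F(y)-F\|^2 .$$
Theorem 1 gives $\mathbb E\sum_t\epsilon_t^2\le D$.

Let $\mathbb Q$ generate the bits in order, giving $y_u$ the mean $\hat F_u(y)(a_{t,u})$. This mean depends only on $y_1,\dots,y_{u-1}$, so $\mathbb Q$ is well defined, and the learner can compute it. The learner finds a smallest closed ball that contains $\hat F(y)$ with $\mathbb Q$-probability above $1/2$; this is the median of Nemirovski and Yudin (1983). It clips the center to $[-1/2,1/2]$ and announces $2h$ times the result.

Two bits with means $x$ and $x'$, where $|x'|\le1/2$, have KL divergence at most $(x-x')^2/(1-x'^2)\le\frac43(x-x')^2$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac43\epsilon_t^2$.

Suppose that $\epsilon_t\le1/4$. Then $\mathbb P$ and $\mathbb Q$ have total variation distance less than $1/4$. The ball of radius $2\epsilon_t$ around $F$ has $\mathbb P$-probability at least $3/4$, and hence $\mathbb Q$-probability above $1/2$. The learner's ball is no larger and must intersect it. So its center is within $4\epsilon_t$ of $F$.

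If $\epsilon_t>1/4$, the error of each user is still at most $2h$. In both cases, round $t$ contributes at most $2h(4\sqrt{k_t}\,\epsilon_t+16\bar k\epsilon_t^2)$ to the prediction error. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathrm{Err}(T)\le8h\sqrt{D\,\mathbb E\textstyle\sum_tk_t}+32h\bar kD.\tag{7}$$
Taking $k_t=\bar k=k$ proves the theorem. ∎

### A.7 Proof of Theorem 3

If $kT<D$, the trivial bound $2kT$ suffices. Otherwise let $B=\lceil(kT/D)^{1/3}\rceil$.

In each round, split the users into $B$ possibly empty groups of size at most $\lceil k/B\rceil$, and select one group uniformly at random. Pass this group as a round to the algorithm of Section A.6, and play that algorithm's arms. For every other group, compute the predictions that the algorithm would have announced had that group been selected. Play their maximizers and ignore the resulting rewards.

The selected users have expected regret at most $2kT/B$. The selection is made after the types are chosen. So the expected prediction error over all groups is $B$ times that over the selected groups. Applying (7) with $\mathbb E\sum_tk_t=kT/B$ and $\bar k\le k/B+1$ gives
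$$\mathbb E\,R(T)\le\frac{2kT}B+16h\sqrt{BDkT}+64hD(k+B)+O(1)=\tilde O\big(D^{1/3}(kT)^{2/3}+Dk\big).\qquad∎$$
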